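# Minimax Posterior Contraction for Residual Tree Gaussian Processes with Arbitrary Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual tree Gaussian processes (ResTGP) handle large datasets by kriging from a few knots at each node of a random partition tree. Ma and Ma (2026) proved that the resulting posterior is consistent, without a rate. We show that it contracts almost surely at the minimax rate, up to logarithmic factors, and adapts to unknown smoothness. The main finding is that this requires no geometric condition on the knots. With a heavy-tailed prior on the variance, one arbitrarily placed knot per node suffices for Besov classes, including spatially inhomogeneous ones, of any smoothness below both the Matérn smoothness and $3d/(2d-2)$. The second threshold is sharp in the plane: under some admissible knots, a linear function is recovered at the rate $n^{-3/8+o(1)}$ and no faster. Knots that stably determine polynomials remove this threshold. With a prior on the ranges, they also give adaptation to anisotropy and to irrelevant inputs under every design.

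**Keywords:** Besov space; norming set; posterior contraction; predictive process; recursive partitioning.

## 1 Introduction

Responses in spatial statistics and computer experiments are often smooth in some regions and rough in others, and they may depend on some inputs much more than on others. A model for such data should find this structure at low computational cost. The ResTGP of Ma and Ma (2026) combines the multi-resolution approximation of a Gaussian process (GP) due to Katzfuss (2017) with the tree prior of Chipman et al. (1998). Their main asymptotic result, Theorem 4, is almost-sure Hellinger consistency at every continuous regression function, for essentially any knots. Its proof approximates the truth by the leaf constants alone. It therefore leaves open how fast the posterior contracts and whether the GP component helps.

Earlier rate results fall into two groups. The first concerns trees. Piecewise constant Bayesian trees are nearly minimax for smoothness at most one (Ročková and van der Pas 2020; Jeong and Ročková 2023), and Xu et al. (2026) treat optimal decision trees on heterogeneous Besov classes. Higher smoothness has been reached with soft splits or smooth wavelets (Linero and Yang 2018; Castillo and Ročková 2021). These results do not cover basis functions that depend on all the knots above a node.

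The second group concerns scalable GPs. Minimax rates under spatially homogeneous smoothness are known for distributed, finite-rank and banded approximations (Szabó et al. 2023; Kim et al. 2025; Kassi et al. 2026). Closest to our work, Szabó and Zhu (2024) obtain them for Vecchia approximations whose conditioning sets are *norming*, meaning that they stably determine polynomials. Gaussian priors are suboptimal on spatially inhomogeneous classes (Agapiou and Wang 2024), where heavy-tailed series priors do adapt (Agapiou and Castillo 2024).

This paper replaces consistency of the ResTGP by adaptive, nearly minimax rates. They cover smoothness beyond one and spatial inhomogeneity, and they keep the unrestricted knots of Ma and Ma (2026) up to the smoothness
$$\alpha_d^*=\frac{3d}{2(d-1)},\qquad \alpha_1^*=\infty .$$
The reason is geometric. Each knot must lie in its own cell, so the knots along a branch can fail to determine polynomials only if the branch follows a succession of algebraic hypersurfaces. Such branches are rare, and the tree can afford to refine them further. We also prove that $\alpha_2^*=3$ cannot be increased.

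Section 2 recalls the prior, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 The Residual Tree GP Prior

### 2.1 The dyadic tree prior and the knots

The tree $\mathcal T$ has root $\mathcal D=[0,1]^d$. A node of depth $m$ is split with probability $\rho_0(1+m)^{-\beta_0}$, along axis $j$ with probability $\lambda_j$, at a relative position drawn from a fixed finite subset of $(0,1)$. Write $\mathcal I$ for the internal nodes, $\mathcal L$ for the leaves, and $K=|\mathcal L|$.

Each node $A$ has a knot set $\mathcal R_A$, determined by the path from the root to $A$. Let $U(A)$ be the union of the knot sets of the strict ancestors of $A$.

### 2.2 The function prior

Let $\mathcal M_\ell$ be the Matérn correlation with smoothness $\nu$ and ranges $\ell=(\ell_1,\dots,\ell_d)$. With $s=\nu+d/2$, its reproducing kernel Hilbert space $\mathbb H_\ell$ on $\mathbb R^d$ has norm
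$$\|f\|_{\mathbb H_\ell}^2=\frac{c_{\nu,d}}{\ell_1\cdots\ell_d}\int|\hat f(\xi)|^2\Big(1+\sum_j\ell_j^2\xi_j^2\Big)^s\,d\xi, \tag{1}$$
and $\|f\|_\infty\le\|f\|_{\mathbb H_\ell}$. We write $\mathbb H$ when all ranges equal one. For $\ell$ in a compact subset of $(0,\infty)^d$ these norms are uniformly equivalent.

Let $b_A$ be a vector of functions forming an orthonormal basis of the orthogonal complement of $\operatorname{span}\{\mathcal M_\ell(\cdot,u):u\in U(A)\}$ in $\operatorname{span}\{\mathcal M_\ell(\cdot,u):u\in U(A)\cup\mathcal R_A\}$. Let $\mathcal V_{\mathcal T,\ell}$ be the linear space of functions
$$g=\sum_{A\in\mathcal I}b_A^\top\zeta_A\,1_A+\sum_{B\in\mathcal L}\delta_B1_B. \tag{2}$$
The ResTGP prior takes $\zeta=\sigma z$ with $z$ standard normal, and draws random leaf values $\delta_B$. Then $b_A^\top\zeta_A$ is the predictive process of the residual at $A$. This is the prior studied in Section 4 of Ma and Ma (2026), in the form of their Proposition P1. Put $\theta=(\log\sigma^2,\log\ell_1,\dots,\log\ell_d)$.

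## 3 Theoretical Results

### 3.1 Notation and preliminaries

The model is $y_i\sim N(g(x_i),v)$ independently, and the data are denoted by $\mathcal O_n$. Let $\mathbb P_{X,n}$ be the empirical input distribution in fixed design and the input law in random design. Put $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$. The Hellinger distance $H_n$ from the truth $(g_0,v_0)$ is given by
$$H_n^2=2-2\Big(\frac{2\sqrt{vv_0}}{v+v_0}\Big)^{1/2}\int\exp\Big\{-\frac{(g-g_0)^2}{4(v+v_0)}\Big\}\,d\mathbb P_{X,n}. \tag{3}$$
We say that the posterior *contracts at rate* $\epsilon_n$ if, for some constant $M$,
$$\Pi\big(H_n+\|g-g_0\|_n+|v-v_0|>M\epsilon_n\mid\mathcal O_n\big)\to0\quad\text{almost surely}.$$
Let $\mathcal P$ be the space of polynomials of total degree at most $k=\lfloor\nu\rfloor$. Norms $\|\cdot\|_p$ refer to Lebesgue measure, and the positive constants $c,C$ may change from line to line.

### 3.2 A general contraction condition

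Every upper bound below comes from one condition on prior mass.

**Condition C.** We have $\epsilon_n\to0$, and there are $D_n\ge1$ with $n\epsilon_n^2/(D_n^2\log n)\to\infty$ such that, for large $n$,
$$\Pi\big(\|g-g_0\|_{L_2(\mathbb P_{X,n})}\le\epsilon_n,\ \|g-g_0\|_\infty\le D_n,\ |v-v_0|\le\epsilon_n\big)\ge e^{-n\epsilon_n^2}.$$

### 3.3 Assumptions

The prior does not depend on $n$ or on the smoothness of $g_0$.

**Assumption 1.** The function $g_0$ is bounded and measurable, and $y_i=g_0(x_i)+e_i$ with iid $N(0,v_0)$ errors. The inputs are either deterministic, possibly changing with $n$, or iid and independent of the errors.

**Assumption 2.** We have $0<\rho_0<1$, $\beta_0>0$ and $\min_j\lambda_j>0$, and the midpoint cut has positive probability. Each $\mathcal R_A$ consists of between $1$ and $r$ distinct interior points of $A$ and is disjoint from $U(A)$.

**Assumption 3.** The parameters $(\mathcal T,z,\delta)$, $\theta$ and $v$ are independent, and $z,\delta$ are independent given $\mathcal T$. Moreover $\Pi(\max_j|\theta_j|>t)\le Ce^{-ct}$ for $t>0$.

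**Assumption 4.** We have $\nu>1$. Given $\mathcal T$, the $\delta_B$ are independent with densities bounded below by $t\mapsto ce^{-Ct^2}$. Also $\Pi(|v-v_0|\le t)\ge t^C$ for small $t>0$.

Individual theorems use some of the following conditions on the variance, the ranges and the knots.

**Condition V.** For some compact $\Theta\subset(0,\infty)^d$, we have $\Pi(t\le\sigma\le2t,\ \ell\in\Theta)\ge t^{-C}$ for large $t$.

**Condition R.** For some $0<\sigma_-\le\sigma_+<\infty$ and all $l\in(0,\infty)^d$,
$$\Pi(\sigma_-\le\sigma\le\sigma_+,\ l_j\le\ell_j\le2l_j\text{ for all }j)\ge c\exp(-C\max_j|\log l_j|).$$

**Condition N.** We have $\sup_A|P|\le C\max_{\mathcal R_A}|P|$ for every node $A$ and every $P\in\mathcal P$.

**Remark 1.** Assumptions 1–3 are weaker than those of Ma and Ma (2026), who bound $\sigma$, $v$ and the leaf variances. Assumption 4 is additional. The default hyperpriors in their Section S.1.2 are inverse gamma for $\sigma^2$, half-Cauchy for $\ell_j$ and $v$, and normal–inverse-gamma at the leaves. These satisfy the prior requirements in Assumptions 3–4 and Conditions V and R. Condition N can be met with $r=\dim\mathcal P$, by mapping a fixed unisolvent set into each cell and perturbing it slightly to avoid earlier knots.

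### 3.4 Posterior contraction

**Theorem 1.** *Under Assumptions 1–3 and Condition C, the posterior contracts at rate $\epsilon_n$. Moreover $\Pi(K>Mn\epsilon_n^2\mid\mathcal O_n)\to0$ almost surely for some $M$.*

**Remark 2.** Theorem 1 contains Theorem 4 of Ma and Ma (2026). Their Proposition P4 gives positive mass to every uniform neighborhood of a continuous truth, so Condition C holds with $D_n=1$ and some slowly decreasing $\epsilon_n$.

The main result is the following. Here $B^\alpha_{p,\infty}(\mathcal D)$ is the usual Besov space.

**Theorem 2 (Adaptation with arbitrary knots).** *Let Assumptions 1–4 and Condition V hold, with a random design that has a bounded density. Let $g_0\in B^\alpha_{p,\infty}(\mathcal D)$, where $1\le p\le\infty$ and*
$$d\,(1/p-1/2)_+<\alpha<\min(\nu,\alpha_d^*).$$
*Then the posterior contracts at rate*
$$\epsilon_n=\big\{(\log n)^\kappa/n\big\}^{\alpha/(2\alpha+d)},$$
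*with $\kappa=1$ if $\alpha>d/p$ and $\kappa=2$ otherwise. Under Condition N the restriction $\alpha<\alpha_d^*$ can be dropped, and $\kappa=1$ in all cases.*

**Remark 3.** These classes contain Hölder balls, on which no estimator improves on $n^{-\alpha/(2\alpha+d)}$ (Stone 1982). The bounds in the proof depend on $g_0$ only through its Besov and supremum norms, so the rate is minimax up to the logarithm. The case $p<2$ describes spatial inhomogeneity, and $g_0$ may be discontinuous when $\alpha\le d/p$. Since $\alpha_d^*>3/2$ for every $d$, the threshold is never active for the common choice $\nu=3/2$.

The next result allows $\sigma$ to be bounded or fixed, as in the original consistency theorem.

**Theorem 3 (Adaptation through the ranges).** *Let Assumptions 1–4 and Condition R hold. Suppose that $g_0$ extends to a bounded function on $\mathbb R^d$ that depends only on the coordinates in a nonempty set $I_0$. For $j\in I_0$, let it be Hölder of order $\alpha_j\in(0,\nu]$ in $x_j$, uniformly in the other coordinates. Put $1/\bar\alpha=\sum_{j\in I_0}1/\alpha_j$. The posterior contracts at rate $n^{-\bar\alpha/(2\bar\alpha+1)}\log n$ in each of the following cases.*

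*(i) Condition N holds, and the design is arbitrary.*

*(ii) The knots are arbitrary, $\nu<\alpha_d^*$, $I_0=\{1,\dots,d\}$, the $\alpha_j$ are equal, and the design is random with a bounded density.*

*If $I_0=\{1,\dots,d\}$ and every $\alpha_j$ equals $\nu$, Condition R is unnecessary.*

**Remark 4.** Up to the logarithm, this is the anisotropic minimax rate in the active variables. Bhattacharya et al. (2014) attained it with a full GP having several bandwidths, and Fang and Bhadra (2025) studied adaptation of full Matérn priors by rescaling. We use the same rescaling idea.

### 3.5 Sharpness of the threshold

For $d\ge2$, call a knot rule *diagonal* if it has two properties. First, whenever the interior of $A$ meets the hyperplane $\{x_1=x_2\}$, the knots of $A$ lie on it. Second, if $A$ was obtained by cuts along the first two axes only, its knots have $x_j=1/2$ for $j\ge3$. Diagonal rules satisfying Assumption 2 exist with any fixed number of knots per node.

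**Theorem 4.** *Let Assumptions 1–4 hold with $d\ge2$, $\nu\ge3$, a diagonal knot rule, uniform random design and $g_0(x)=x_1-x_2$. If $d\ge3$, assume also Condition R. Then for every $\eta>0$,*
$$\Pi\big(n^{-3/8-\eta}\le H_n\le n^{-3/8+\eta}\mid\mathcal O_n\big)\to1\quad\text{almost surely}.$$

**Remark 5.** This $g_0$ lies in every Besov class, and $\alpha/(2\alpha+d)>3/8$ exactly when $\alpha>3d/2$. Hence $\alpha_2^*=3$ cannot be replaced by a larger number in Theorem 2. For $d=2$ and $\nu>3$, the knots alone cause the loss, since under Condition N the same truth is recovered at the faster rate $n^{-\nu/(2\nu+2)}\log n$ by Theorem 3.

## 4 Concluding Remarks

The two parts of the ResTGP play different roles. The predictive processes supply approximation of order higher than one. The tree supplies local resolution, which handles both irregular features of the truth and poorly placed knots.

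Several questions remain. For $d\ge3$ we locate the threshold for arbitrary knots only between $3d/(2d-2)$ and $3d/2$. We do not claim that the logarithmic factors or the upper limit $\nu$ are optimal. Like the consistency theorem they improve, our results concern the latent prior (2) with deterministic knots. They do not cover the response model in which knots are chosen among the observed inputs.

## References

Agapiou, S. and Castillo, I. (2024). Heavy-tailed Bayesian nonparametric adaptation. *Ann. Statist.* 52.

Agapiou, S. and Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli* 30.

Bhattacharya, A., Pati, D. and Dunson, D. (2014). Anisotropic function estimation using multi-bandwidth Gaussian processes. *Ann. Statist.* 42.

Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

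Castillo, I. and Ročková, V. (2021). Uncertainty quantification for Bayesian CART. *Ann. Statist.* 49.

Chipman, H. A., George, E. I. and McCulloch, R. E. (1998). Bayesian CART model search. *J. Amer. Statist. Assoc.* 93.

DeVore, R. and Popov, V. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* 305.

DeVore, R. and Ron, A. (2010). Approximation using scattered shifts of a multivariate function. *Trans. Amer. Math. Soc.* 362.

Fang, X. and Bhadra, A. (2025). Posterior concentration for Gaussian process priors under rescaled and hierarchical Matérn and confluent hypergeometric covariance functions. arXiv:2312.07502.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Jeong, S. and Ročková, V. (2023). The art of BART: minimax optimality over nonhomogeneous smoothness in high dimension. *J. Mach. Learn. Res.* 24.

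Jetter, K., Stöckler, J. and Ward, J. D. (1999). Error estimates for scattered data interpolation on spheres. *Math. Comp.* 68.

Kassi, O., Stankewitz, B. and Szabó, B. (2026). Posterior contraction rates for banded approximations of Gaussian processes. arXiv:2611.16482.

Katzfuss, M. (2017). A multi-resolution approximation for massive spatial datasets. *J. Amer. Statist. Assoc.* 112.

Kim, J., Bhattacharya, A. and Pati, D. (2025). Adaptive resolution for finite-rank Gaussian processes. arXiv:2505.24066.

Linero, A. R. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. *J. R. Stat. Soc. B* 80.

Ma, P. and Ma, L. (2026). A residual tree Gaussian process modeling framework for high-dimensional data. arXiv:2610.02893.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

Ročková, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.* 48.

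Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Szabó, B., Hadji, A. and van der Vaart, A. (2023). Adaptation using spatially distributed Gaussian processes. arXiv:2312.14130.

Szabó, B. and Zhu, Y. (2024). Vecchia Gaussian processes: probabilistic properties, minimax rates and methodological developments. arXiv:2410.10649.

Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *J. R. Stat. Soc. B* 63.

Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159.

Xu, Z., Ghosh, S. and Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

# Supplementary Material

Section S.1 collects basic properties of the prior. Section S.2 bounds the residual variance under arbitrary knots, and Section S.3 turns this bound into approximation results. Sections S.4–S.7 prove the four theorems.

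## S.1 Model Properties

On a leaf $B$, the first sum in (2) equals $F_B=\sum_Ab_A^\top\zeta_A$, where $A$ runs over the strict ancestors of $B$. By orthogonality, $\|F_B\|_{\mathbb H_\ell}^2=\sum_A|\zeta_A|^2\le|\zeta|^2$. Also $F_B$ is the minimum-norm interpolant of its values on $U(B)$.

Since $b_A$ vanishes on $U(A)$, all $F_B$ with $B$ below a node take the same values on the knots of that node. We call these the *knot values* of $g$. They can be prescribed freely from the root downward, because a combination of the entries of $b_A$ that vanishes on $\mathcal R_A$ is zero.

**Proposition P1.** *Under Assumption 2, $\Pi(K>t)\le Ce^{-ct}$. If $\max_j|\log(\ell_j/\ell_j')|\le\eta\le1$, then for every $g$ of the form (2) there is $g'\in\mathcal V_{\mathcal T,\ell'}$ with $\|g-g'\|_\infty\le C\sqrt\eta\,|\zeta|$.*

*Proof.* These are variants of Propositions P2–P3 of Ma and Ma (2026). From some depth $m$ on, the splitting probability is at most $1/8$, so the tree is almost surely finite. There are at most $4^K$ shapes with $K$ leaves, each of probability at most $8^{-(K-1-2^m)}$. This gives the tail bound.

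Give $g'$ the same knot values and leaf values as $g$. By (1) and minimality,
$$\|F_B'\|_{\mathbb H_\ell}^2\le e^{C\eta}\|F_B'\|_{\mathbb H_{\ell'}}^2\le e^{C\eta}\|F_B\|_{\mathbb H_{\ell'}}^2\le e^{2C\eta}\|F_B\|_{\mathbb H_\ell}^2 .$$
The difference $F_B'-F_B$ vanishes on $U(B)$, so it is orthogonal to $F_B$ in $\mathbb H_\ell$. Its squared norm is therefore at most $(e^{2C\eta}-1)|\zeta|^2$. ∎

**Proposition P2.** *Let Assumptions 2–4 hold, $n\ge2$ and $K\le n$. If $G\in\mathcal V_{\mathcal T,\ell}$ has coefficients $(\zeta^*,\delta^*)$, then*
$$\Pi(\mathcal T)\,\Pi\big(\|g-G\|_\infty\le2/n\mid\mathcal T,\theta\big)\ge\exp\big[-C\{K\log(n+\sigma)+|\zeta^*|^2/\sigma^2+|\delta^*|^2\}\big].$$

*Proof.* Each split of $\mathcal T$ has probability at least $cK^{-\beta_0}$, and each stop has probability at least $1-\rho_0$. The event occurs if each $\delta_B$ is within $1/n$ of $\delta_B^*$ and each coordinate of $z$ is within $\{n(1+\sigma)\sqrt{rK}\}^{-1}$ of that of $\zeta^*/\sigma$. On this box the joint density is at least $\exp\{-C(K+|\zeta^*|^2/\sigma^2+|\delta^*|^2)\}$. Multiply by the volume. ∎

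## S.2 Residual Variance under Arbitrary Knots

In Sections S.2–S.3 we assume $\nu>1$ and Assumption 2. A dyadic cube $Q$ of level $j$ has side $h_Q=2^{-j}$. *Splitting* $Q$ means making midpoint cuts along axes $1,\dots,d$ in turn, which produces its $2^d$ dyadic children. Thus every dyadic cube is a node with well-defined knots.

### S.2.1 Most branches determine polynomials

Put $m_0=\dim\mathcal P$.

**Proposition P3.** *There is $C_0=C_0(d,k)$, and for each $L\ge1$ a finite $\Lambda_L$, with the following property. Attach any point $u_Q\in\overline Q$ to each dyadic cube of level less than $L$. Then all but at most $C_0L^{m_0}2^{(d-1)L}$ cubes $Q'$ of level $L$ satisfy*
$$\sup_{\mathcal D}|P|\le\Lambda_L\max_{Q\supsetneq Q'}|P(u_Q)|\qquad\text{for all }P\in\mathcal P .$$

*Proof.* We first show that the zero set of a nonzero $P\in\mathcal P$ meets at most $C2^{(d-1)l}$ of the closed cubes lying $l$ levels below a given cube. This is known (Wongkew 1993), and follows by induction on the degree. It is trivial for constants.

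For nonconstant $P$, the induction hypothesis bounds the number of cubes that meet the zero set of some nonzero polynomial $\partial_jP$. On every other cube $P$ is monotone in each coordinate, so its minimum and maximum are attained at vertices. If such a cube contains a zero, a path of edges joining these two vertices has an edge on which $P$ is nonconstant and has a zero. There are $d(2^l+1)^{d-1}$ grid lines. Each line on which $P$ is nonconstant carries at most $k$ zeros, and each zero lies in at most $2^d$ cubes. This proves the bound.

Now consider a chain $\mathcal D=Q_0\supset\dots\supset Q_L$ of successive children. For $j<L$, let $V_j$ be the subspace of $\mathcal P$ vanishing at $u_{Q_0},\dots,u_{Q_j}$. We count the chains with $V_{L-1}\ne\{0\}$. Let $j_1<\dots<j_m$ be the indices at which $\dim V_j$ drops, and put $j_0=0$ and $j_{m+1}=L$. Since $m<m_0$, there are at most $L^{m_0}$ such patterns.

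Fix a pattern. Given $Q_{j_i}$, choose a nonzero $P\in V_{j_i}$. Since $V_{j_{i+1}-1}=V_{j_i}$, the closure of $Q_{j_{i+1}-1}$ contains a zero of $P$. Hence there are at most $2^dC2^{(d-1)(j_{i+1}-j_i)}$ choices of $Q_{j_{i+1}}$. Multiplying over $i$ and summing over patterns gives at most $C_0L^{m_0}2^{(d-1)L}$ chains.

Every other chain satisfies the asserted inequality with some finite constant. It does so with twice that constant for all sufficiently close configurations $(u_Q)$. The configurations form a compact set, so a finite subcover gives a single $\Lambda_L$. ∎

### S.2.2 Refining the exceptional branches

For a node $A$, define
$$w_\ell(A)=\sup\{|f(x)|:\ x\in A,\ \|f\|_{\mathbb H_\ell}\le1,\ f=0\text{ on }U(A)\}\le1 .$$
This is the largest residual standard deviation on $A$ when $\sigma=1$. It does not increase down the tree. Write $w$ when all ranges equal one.

For any cube $Q$ of side $h\le1$ and any $f$ with $\|f\|_{\mathbb H}\le1$, there is $P\in\mathcal P$ with
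$$\sup_Q|f-P|+h\sup_Q|\nabla(f-P)|\le Ch^\nu. \tag{S.1}$$
To see this, split $\hat f$ at $|\xi|=1/h$. The Cauchy–Schwarz inequality gives $\int_{|\xi|>1/h}|\xi|^j|\hat f|\le Ch^{\nu-j}$ for $j=0,1$, and $\int_{|\xi|\le1/h}|\xi|^{k+1}|\hat f|\le Ch^{\nu-k-1}$. Take for $P$ the Taylor polynomial of the low-frequency part.

The next proof uses norming sets in the manner of Jetter et al. (1999).

**Proposition P4.** *For each $L\ge1$ there is $W_L<\infty$ such that, for every dyadic cube $Q$, the cubes $Q'$ lying $L$ levels below $Q$ have the following properties.*

*(i) All of them satisfy $w(Q')\le C2^{-L}\{w(Q)+h_Q^\nu\}$, with $C$ independent of $L$.*

*(ii) All but at most $C_0L^{m_0}2^{(d-1)L}$ of them satisfy $w(Q')\le W_Lh_{Q'}^\nu$.*

*Under Condition N, $w(Q)\le Ch_Q^\nu$ for every dyadic cube.*

*Proof.* Let $\|f\|_{\mathbb H}\le1$ and $f=0$ on $U(Q')$, and take $P$ from (S.1) on $Q$. Then $\sup_Q|P|\le w(Q)+Ch_Q^\nu$. Equivalence of norms on $\mathcal P$ gives $h_Q\sup_Q|\nabla f|\le C\{w(Q)+h_Q^\nu\}$. Since $f$ vanishes at a knot in the parent cube of $Q'$, part (i) follows.

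For (ii), apply Proposition P3 inside $Q$, with one knot from each cube. If $Q'$ is not exceptional, then $|P|\le Ch_Q^\nu$ at the knots of its chain, and so $\sup_Q|f|\le C(1+\Lambda_L)h_Q^\nu$. Under Condition N the same argument applies to every cube other than the root, using only the knots of its parent cube. ∎

Call $\gamma\in(0,\nu]$ *admissible* if $\gamma<\alpha_d^*$ or if Condition N holds. Fix such a $\gamma$ and put $q=d/(2\gamma+d)$. Elementary algebra gives
$$\gamma<\alpha_d^*\iff2q(\gamma-1)<1\iff q(d+2)>d-1. \tag{S.2}$$
A *splitting* of $Q$ is a finite family $\mathcal S$ of dyadic subcubes of $Q$ that contains the parent cube of each of its members other than $Q$. It defines a subtree rooted at $Q$ with at most $1+2^d|\mathcal S|$ leaves.

**Proposition P5.** *Let $w(Q)\le Wh_Q^\nu$ and $X\ge1$. There is a splitting $\mathcal S$ of $Q$, reaching at most $C\log(2X)$ levels below $Q$, such that*
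$$|\mathcal S|\le CX^q,\qquad\sum_{\text{leaves }B}|B|\,w(B)^2\le CX^{q-1}|Q|h_Q^{2\nu}.$$
*The constant depends on $W$ and $\gamma$, but not on $Q$ or $X$.*

*Proof.* Choose $q'>q$. If Condition N fails, require also $2q'(\gamma-1)<1$, which (S.2) permits. Let $\mu_l$ be the average of $\{2^{\gamma l}w(Q')/h_Q^\nu\}^{2q'}$ over the cubes $Q'$ lying $l$ levels below $Q$.

We claim that $\sup_l\mu_l\le C$. Under Condition N this is immediate from Proposition P4. Otherwise apply that proposition to each $Q'$, using (i) on the exceptional descendants and (ii) on the others. Since $\gamma\le\nu$,
$$\mu_{l+L}\le W_L^{2q'}+CL^{m_0}2^{-L}2^{2q'(\gamma-1)L}(\mu_l+1).$$
For a large fixed $L$ the coefficient of $\mu_l$ is at most $1/2$. Monotonicity of $w$ bounds $\mu_0,\dots,\mu_{L-1}$, and the claim follows.

As in Birman and Solomyak (1967), split greedily: let $\mathcal S$ consist of the cubes with $|Q'|w(Q')^2>|Q|h_Q^{2\nu}/X$. By Markov's inequality, the number of these lying $l$ levels below $Q$ is at most
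$$2^{dl}\min\big\{1,\ C(X2^{-(2\gamma+d)l})^{q'}\big\}.$$
The sum over $l$ is at most $CX^q$, because $q'(2\gamma+d)>d$. There are no such cubes once $2^{dl}\ge W^2X$. Finally, each leaf contributes at most $|Q|h_Q^{2\nu}/X$ to the sum in the statement. ∎

## S.3 Approximation by Residual Trees

Fix a compact set $\Theta$ of ranges. In this section constants are uniform over $\ell\in\Theta$, and the splittings do not depend on $\ell$.

An *element* on a splitting of $Q$ is a function (2) whose sums are restricted to the corresponding subtree. It vanishes outside $Q$. It remains an element on any larger splitting, with zero coefficients at the new nodes. Elements can therefore be added by taking the union of their splittings.

Suppose that $\varphi\in\mathbb H$ vanishes on $U(Q)$. Its *kriging element* $G$ on a splitting of $Q$ has $\zeta_A=\langle\varphi,b_A\rangle_{\mathbb H_\ell}$ and zero leaf values. Since $\varphi$ is orthogonal to the kernels at $U(Q)$, on a leaf $B$ this element is the orthogonal projection of $\varphi$ onto the span of the kernels at $U(B)$. Hence
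$$\sup_B|\varphi-G|\le C\|\varphi\|_{\mathbb H}\,w(B),\qquad|\zeta_A|\le C\|\varphi\|_{\mathbb H}. \tag{S.3}$$
We also use the following consequence of (1):
$$\|f\|_{\mathbb H}\le h^{-\nu}\|f\|_{\mathbb H_{(h,\dots,h)}}=h^{-\nu}\|f(h\,\cdot)\|_{\mathbb H},\qquad0<h\le1. \tag{S.4}$$

### S.3.1 Approximation within one cube

We next approximate a smooth function on $Q$ without changing anything outside $Q$. There are two obstacles. The quantity $w(Q)$ may be large, and all the available kernel terms vanish at the ancestral knots.

Let $3Q$ be the closed concentric triple of $Q$, and put $N_Q=1+|U(Q)\cap3Q|$. A point lies in at most $4^d$ triples of one level, and a branch gains at most $rd$ knots per level. So every family $\mathcal Q$ of cubes lying $l$ levels below $Q$ satisfies
$$\sum_{Q'\in\mathcal Q}N_{Q'}\le4^dN_Q+(1+rdl)|\mathcal Q|. \tag{S.5}$$

For a finite set $Y$ and $b>0$, mollify the indicator of the $b/2$-neighborhood of $Y$ at radius $b/4$, using the maximum norm. This gives a smooth $\omega$ with values in $[0,1]$ that equals one on $Y$ and vanishes at distance $b$ or more from $Y$. It satisfies $|\partial^\beta\omega|\le C_*b^{-|\beta|}$ for $|\beta|\le\lceil s\rceil$, where $C_*\ge1$ does not depend on $Y$ or $b$. With $\eta_0=1/(2C_*)$, define
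$$[\varphi]_Q=\max\Big\{\sup_{3Q}|\varphi|,\ \eta_0\max_{1\le|\beta|\le\lceil s\rceil}h_Q^{|\beta|}\sup_{3Q}|\partial^\beta\varphi|\Big\}.$$

**Proposition P6.** *Let $\varphi$ be smooth on $\mathbb R^d$ with $[\varphi]_Q\le a$. Let $\tau>0$ and $X=a^2|Q|/\tau$. There is an element $G$ on a splitting $\mathcal S$ of $Q$ such that*
$$\operatorname{cost}:=|\mathcal S|+\tau^{-1}\|\varphi-G\|_{L_2(Q)}^2\le CN_QX^q. \tag{S.6}$$
*If $X\le1$, then $\mathcal S=\emptyset$, $G=0$ and the cost is at most $X$. If $X>1$, then $\mathcal S\ne\emptyset$. In all cases*
$$\|G\|_\infty\le Ca\log(2+X),\qquad|\zeta_A|\le Cah_Q^{-\nu}(2+X)^C,\qquad|\delta_B|\le2a. \tag{S.7}$$
*Under Condition N all leaf values are zero.*

*Proof.* Call $Q$ *regular* if $w(Q)\le Wh_Q^\nu$. We prove (S.6) with a constant $A_1\ge1$ for regular cubes and $A_2=2\Gamma A_1$ for irregular ones. The constants $L,W,\Gamma,L',A_1$ are chosen below in that order, with $\Gamma\ge1$.

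If $X\le1$, the zero element has cost at most $X\le X^q$. For $X>1$ we use induction on $\lceil\log_2X\rceil$. Each recursive call will at least halve $X$.

*Irregular cubes.* Under Condition N, choose $W$ so that every cube is regular, put $\Gamma=1$, and omit this case.

Otherwise split $Q$ uniformly through $L$ levels. On each resulting cube $Q'$, let $c_{Q'}$ be the value of $\varphi$ at its center. The mean value theorem gives
$$[\varphi-c_{Q'}]_{Q'}\le a':=(2d/\eta_0)2^{-L}a .$$
On $Q'$, let $G$ be $c_{Q'}$ plus the element supplied by induction for $\varphi-c_{Q'}$. The new value of $X$ is $(2d/\eta_0)^22^{-(d+2)L}X$.

Take $W=W_L$. By Proposition P4(ii), at most $C_0L^{m_0}2^{(d-1)L}$ of the $Q'$ are irregular. Apply (S.5) separately to the irregular and the regular cubes, and count the at most $2^{dL}$ uniform splits. This gives
$$\operatorname{cost}\le\Big\{CL^{m_0+1}2^{(d-1-q(d+2))L}A_2+\Gamma A_1\Big\}N_QX^q,$$
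where $C$ is independent of $L$ and $\Gamma=\Gamma(L)$. By (S.2), we can fix $L$ so that the coefficient of $A_2$ is at most $1/2$ and $a'\le a/2$. The cost is then at most $A_2N_QX^q$.

*Regular cubes.* Take $\omega$ as above with $Y=U(Q)\cap3Q$ and $b=2^{-L'}h_Q$. Let $\chi$ be a rescaled copy of a fixed smooth bump, equal to one on $Q$ and supported in $3Q$. Then $\varphi_1=\chi(1-\omega)\varphi$ vanishes on $U(Q)$, and (S.4) gives $\|\varphi_1\|_{\mathbb H}\le C_{L'}ah_Q^{-\nu}$.

Let $G_1$ be the kriging element of $\varphi_1$ on the splitting of Proposition P5. It uses at most $CX^q$ splits, and by (S.3),
$$\tau^{-1}\|\varphi_1-G_1\|_{L_2(Q)}^2\le C_{L'}\tau^{-1}a^2|Q|X^{q-1}=C_{L'}X^q .$$

It remains to approximate $\omega\varphi$. Among the cubes lying $L'$ levels below $Q$, this function vanishes outside the family $\mathcal Q$ of those whose triples meet $Y$. We have $|\mathcal Q|\le4^dN_Q$, so (S.5) gives $\sum_{\mathcal Q}N_{Q'}\le CL'N_Q$. For $1\le|\beta|\le\lceil s\rceil$, the Leibniz rule gives, on $3Q$,
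$$\eta_0b^{|\beta|}|\partial^\beta(\omega\varphi)|\le a/2+C2^{-L'}a .$$
Thus $[\omega\varphi]_{Q'}\le a$ once $L'$ is large, and the new value of $X$ is $2^{-dL'}X$.

Split $Q$ uniformly through $L'$ levels, and add to $G_1$ the elements supplied by induction for $\omega\varphi$ on the cubes of $\mathcal Q$. Using $(x+y)^2\le2x^2+2y^2$,
$$\operatorname{cost}\le\big\{C_{L'}+CL'2^{-dqL'}A_2\big\}N_QX^q,$$
where $C$ is independent of $L'$. Fix $L'$ so that also $2\Gamma CL'2^{-dqL'}\le1/2$, and put $A_1=\max(1,2C_{L'})$. The cost is at most $A_1N_QX^q$, which closes the induction.

*The bounds (S.7).* The recursion has at most $C\log(2+X)$ generations, and the cubes within one generation are disjoint. The bound $a$ never increases and is at least halved after each irregular step. The constants added along a branch therefore sum to at most $2a$ in absolute value.

Each kriging element is bounded by $Ca$, by (S.3) and regularity. Its cube has side at least $h_Q(2+X)^{-C}$, so its coefficients are at most $Cah_Q^{-\nu}(2+X)^C$. Summing over generations proves (S.7). ∎

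### S.3.2 Approximation of Besov functions

We now expand $g_0$ in local pieces and give each piece its own budget of splits. This device is taken from the nonlinear kernel approximation of DeVore and Ron (2010).

**Proposition P7.** *Let $g_0\in B^\alpha_{p,\infty}(\mathcal D)$ be bounded, with $1\le p\le\infty$ and $d(1/p-1/2)_+<\alpha<\gamma$ for an admissible $\gamma$. For every $J\ge1$ there is a tree with $K\le C2^{Jd}$ such that, for each $\ell\in\Theta$, some $G\in\mathcal V_{\mathcal T,\ell}$ satisfies*
$$\|g_0-G\|_2\le C2^{-J\alpha},\quad\|G\|_\infty\le CJ^2,\quad|\zeta|\le2^{CJ},\quad\max_B|\delta_B|\le CJ .$$
*If $\alpha>d/p$ or Condition N holds, then $\max_B|\delta_B|\le C$.*

*Proof.* Let $E_j$ be the $L_2$ projection onto the functions that belong to $\mathcal P$ on each cube of level $j$, and put $E_{-1}=0$. These projections are uniformly bounded on $L_p$ and $L_\infty$. Since $\alpha<k+1$, Whitney's inequality gives $\|g_0-E_jg_0\|_p\le C2^{-j\alpha}$ (see DeVore and Popov 1988).

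On a cube $Q$ of level $j$, the function $f_j=(E_j-E_{j-1})g_0$ is a polynomial $\varphi_Q$. Put $a_Q=[\varphi_Q]_Q$ and $\bar p=\min(p,2)$, and write $\operatorname{av}_j$ for the average over the cubes of level $j$. Equivalence of norms on $\mathcal P$ gives
$$(\operatorname{av}_ja_Q^{\bar p})^{1/\bar p}\le C2^{-j\alpha},\qquad a_Q\le C\min\{1,2^{-j(\alpha-d/p)}\}. \tag{S.8}$$
In particular $\|f_j\|_2\le C2^{-j\{\alpha-d(1/\bar p-1/2)\}}$. We may therefore discard the levels beyond some $J'\le CJ$, with $L_2$ error at most $C2^{-J\alpha}$.

The cubes of level less than $j-i$ contribute at most $C2^{d(j-i)}$ knots in total. If $N_Q>1+rdi$, then $3Q$ contains one of these knots. This happens for at most a fraction $C2^{-di}$ of the cubes of level $j$. Hence $\sup_j\operatorname{av}_jN_Q^m<\infty$ for every $m>0$.

Apply Proposition P6 to every $\varphi_Q$ of level at most $J'$, with $\tau=2^{-J(2\alpha+d)}$. For any $u\in[q,\bar p/2)$, the cost on $Q$ is at most $CN_Q(a_Q^2|Q|/\tau)^u$, whether or not $a_Q^2|Q|/\tau$ exceeds one. By Hölder's inequality and (S.8), the total cost $T_j$ at level $j$ satisfies
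$$T_j\le C2^{jd}\big(2^{-j(2\alpha+d)}/\tau\big)^u=C2^{Jd}\,2^{(j-J)\{d-u(2\alpha+d)\}} .$$
Our hypotheses say that $q<d/(2\alpha+d)<\bar p/2$. Take $u=q$ for $j\le J$, and a fixed $u\in(d/(2\alpha+d),\bar p/2)$ for $j>J$. This yields $T_j\le C2^{Jd}2^{-c|j-J|}$.

Let $G$ be the sum of all these elements. Then
$$\|g_0-G\|_2\le C2^{-J\alpha}+\sum_j(\tau T_j)^{1/2}\le C2^{-J\alpha}.$$
To place $G$ on one tree, take all cubes of level less than $J$ together with all the splittings. For each nonempty splitting rooted at a level $j>J$, add the at most $j-J$ missing ancestors of its root. The total number of split cubes is at most
$$2^{Jd}+\sum_j(1+|j-J|)T_j\le C2^{Jd}.$$
The remaining bounds follow by summing (S.7) over $j\le J'$, using the second inequality in (S.8) and $X\le C/\tau$. ∎

## S.4 Proof of Theorem 1

We use the usual denominator bound and sieve (Ghosal and van der Vaart 2017, Chapter 8), but bound the likelihood directly instead of constructing tests.

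Write $\epsilon=\epsilon_n$, $t=n\epsilon^2$, $\Delta=g-g_0$, $S_0=\|e\|_n^2$ and $S=\|e-\Delta\|_n^2$. Every event discarded below has probability at most $C\exp(-ct/D_n^2)$. These probabilities are summable, so the retained events hold for all large $n$ almost surely.

With $\psi(x)=x-1-\log x\ge0$, the likelihood ratio $\mathrm{LR}$ against the truth has the two forms
$$\frac2n\log\mathrm{LR}=-\psi\Big(\frac{v_0}v\Big)+(S_0-v_0)\Big(\frac1{v_0}-\frac1v\Big)+\frac{2\langle e,\Delta\rangle_n-\|\Delta\|_n^2}v, \tag{S.9}$$
$$\frac2n\log\mathrm{LR}=\psi(S_0/v_0)-\psi(S/v)-\log(S/S_0). \tag{S.10}$$

*Denominator.* Let $\bar\Pi$ be the prior conditioned on the set in Condition C. A chi-square bound lets us assume $|S_0-v_0|\le\epsilon$. We may also assume $\int\|\Delta\|_n^2\,d\bar\Pi\le2\epsilon^2$. This is automatic in fixed design, and in random design it follows from Bernstein's inequality for variables in $[0,D_n^2]$.

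Given the inputs, $\langle e,\int(\Delta/v)\,d\bar\Pi\rangle_n$ is then centered normal with variance at most $C\epsilon^2/n$. We may assume that it is at least $-\epsilon^2$. Jensen's inequality and (S.9) give $\int\mathrm{LR}\,d\Pi\ge e^{-C_1t}$ for some $C_1$.

*Sieve.* Let $\mathcal F_n=\{K\le bt,\ \max_j|\theta_j|\le bt,\ |z|\le e^{bt}\}$. By Proposition P1, Assumption 3 and Markov's inequality for $|z|^2$, we have $\Pi(\mathcal F_n^c)\le e^{-(C_1+2)t}$ for a large constant $b$. Since $\mathbb E_0\mathrm{LR}=1$, we may assume $\int_{\mathcal F_n^c}\mathrm{LR}\,d\Pi\le e^{-(C_1+1)t}$. Thus $\Pi(\mathcal F_n^c\mid\mathcal O_n)\le e^{-t}$, which proves the claim about $K$.

Cover the log-ranges allowed in $\mathcal F_n$ by a grid of mesh $e^{-5bt}$. On $\mathcal F_n$ we have $|\zeta|\le e^{2bt}$. By Proposition P1, each $g$ in the sieve is within $Ce^{-bt/2}\le\epsilon^2$, in supremum norm, of a space $\mathcal V_{\mathcal T,\ell'}$ with $\ell'$ on the grid. Counting trees and grid points gives at most $e^{Ct}$ such spaces, each of dimension at most $Ct$.

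Enlarge each space by $g_0$. Given the inputs, a chi-square bound for the projection of $e$ and a union bound let us assume $|\langle e,f\rangle_n|\le C\epsilon\|f\|_n$ on all these spaces. Hence $|\langle e,\Delta\rangle_n|\le C\epsilon\|\Delta\|_n+C\epsilon^2$ on $\mathcal F_n$, and so
$$S-S_0\ge\tfrac12\|\Delta\|_n^2-C\epsilon^2. \tag{S.11}$$
By (S.10), this implies $\mathrm{LR}\le e^{C_2t}$ on $\mathcal F_n$ for some $C_2$.

*Empirical norm and variance.* The set $\{\mathrm{LR}<e^{-(C_1+1)t}\}$ has posterior mass at most $e^{-t}$. On the rest of $\mathcal F_n$, (S.10) gives $\psi(S/v)+\log(S/S_0)\le C\epsilon^2$. Together with (S.11), this forces $|S-S_0|\le C\epsilon^2$, $\|\Delta\|_n\le C\epsilon$ and $\psi(S/v)\le C\epsilon^2$. The last bound gives $|S/v-1|\le C\epsilon$, and therefore $|v-v_0|\le C\epsilon$.

*Hellinger distance.* We use the square root of the likelihood ratio, as in Walker and Hjort (2001). In both designs $\mathbb E_0\mathrm{LR}^{1/2}\le e^{-nH_n^2/2}$. By Markov's inequality, outside an event of probability $e^{-t}$,
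$$\int_{\mathcal F_n\cap\{H_n>M\epsilon\}}\mathrm{LR}\,d\Pi\le e^{C_2t/2}\int_{\{H_n>M\epsilon\}}\mathrm{LR}^{1/2}\,d\Pi\le e^{(C_2/2+1-M^2/2)t}.$$
For large $M$ this is at most $e^{-(C_1+1)t}$, which completes the proof. ∎

## S.5 Proof of Theorem 2

Choose an admissible $\gamma>\alpha$, and choose $J$ with $2^{J(2\alpha+d)}\asymp n/(\log n)^\kappa$. Apply Proposition P7 with the set $\Theta$ of Condition V. For a large constant $b$, the coefficients satisfy $|\zeta|\le\sigma$ whenever $\sigma\in[n^b,2n^b]$. This range of $\sigma$, together with $\ell\in\Theta$ and $|v-v_0|\le1/n$, has prior probability at least $n^{-C}$.

Integrate Proposition P2 over these values. It follows that the event
$$\|g-g_0\|_2\le C2^{-J\alpha},\qquad\|g-g_0\|_\infty\le C(\log n)^2,\qquad|v-v_0|\le1/n$$
has prior probability at least $\exp\{-C2^{Jd}(\log n)^\kappa\}\ge\exp(-Cn2^{-2J\alpha})$. Since the design density is bounded, Condition C holds for a large multiple of $2^{-J\alpha}$. Theorem 1 finishes the proof. ∎

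## S.6 Proof of Theorem 3

Choose $J$ so that $\epsilon=2^{-J\nu}\asymp n^{-\bar\alpha/(2\bar\alpha+1)}$. Put $h_j=2^{-\lceil J\nu/\alpha_j\rceil}$ for $j\in I_0$, and $h_j=1$ otherwise. Let $l_j=2^Jh_j$, and restrict $\theta$ to the corresponding set in Condition R, whose probability is at least $n^{-C}$. In the coordinates $\tilde x_j=x_j/l_j$, the norm of $\mathbb H_\ell$ is uniformly equivalent to that of $\mathbb H$. If all coordinates are active and $\alpha_j=\nu$, then $l_j=1$, and any compact set of $\theta$ with positive prior mass serves equally well.

*Localization.* Expand $g_0$, as a function of $\tilde x$, in compactly supported tensor Daubechies wavelets with regularity above $s$ and more than $\nu$ vanishing moments. Scale the wavelets $\Psi_\lambda$ to have supremum norm of order one, and write $|\lambda|$ for their level. For finite sums, $\|\sum c_\lambda\Psi_\lambda\|_{\mathbb H}^2\asymp\sum2^{2\nu|\lambda|}c_\lambda^2$ (Meyer 1992).

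The coefficients of the scaling functions are bounded. Every other basis function has vanishing moments in at least one coordinate. Its coefficient at level $i$ is therefore at most
$$C\max_{j\in I_0}(l_j2^{-i})^{\alpha_j}\le C\epsilon\max_{j\in I_0}2^{(J-i)\alpha_j}.$$
For $i\le J$ this is at most $C2^{-i\nu}$. Summing over $i>J$ shows that the truncation $g_J$ at level $J$ satisfies $\|g_0-g_J\|_\infty\le C\epsilon$.

For a finite set $Y$, let $F_Y$ retain those terms of $g_J$ whose supports meet $Y$. There are at most $C|Y|$ of them per level. Thus $F_Y=g_J$ on $Y$, and $\|F_Y\|_{\mathbb H_\ell}^2\le C|Y|J$.

Take any tree of depth at most $CJ$. Let $G\in\mathcal V_{\mathcal T,\ell}$ have zero leaf values and knot values given by $g_J$. For $x$ in a leaf $B$, put $Y=U(B)\cup\{x\}$. On $B$, the function $G$ is the projection of $F_Y$ onto the span of the kernels at $U(B)$. Hence
$$|g_J(x)-G(x)|\le CJ\,w_l(B),\qquad\|G\|_\infty\le CJ,\qquad|\zeta|^2\le CKJ^2. \tag{S.12}$$

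*Case (i).* Use midpoint cuts to form the grid with sides $h_j$, and split each grid cell once more. Then $K\le C\epsilon^{-1/\bar\alpha}$ and the depth is at most $CJ$. In the coordinates $\tilde x$, the grid cells are cubes of side $2^{-J}$. Condition N is unchanged by this rescaling, so (S.1) gives $w_l(B)\le C\epsilon$ for every leaf. Therefore $\|g_0-G\|_\infty\le CJ\epsilon$.

*Case (ii).* Here all $h_j$ equal some $h$, and all $l_j$ equal $2^Jh\le1$. Apply Proposition P5 at the root with $\gamma=\nu$ and $X=h^{-(2\nu+d)}$. It gives a tree of depth at most $CJ$ with $K\le Ch^{-d}\le C\epsilon^{-1/\bar\alpha}$ and $\sum_B|B|w(B)^2\le Ch^{2\nu}$. By (S.4), $w_l\le(2^Jh)^{-\nu}w$. Now (S.12) gives $\|g_0-G\|_2\le CJ\epsilon$.

In both cases $K\le Cn\epsilon^2$. Proposition P2 and (S.12) then verify Condition C with $\epsilon_n=C\epsilon\log n$ and $D_n=C\log n$. Theorem 1 applies. ∎

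## S.7 Proof of Theorem 4

*Upper bound and tree size.* First let $d=2$, and restrict $\theta$ to a compact set of positive prior mass. Every $\gamma<3$ is admissible, and $q=1/(\gamma+1)$ tends to $1/4$ as $\gamma\uparrow3$. Extend $g_0$ to a function in $\mathbb H$. Let $G$ be its kriging element on the splitting of the root given by Proposition P5 with $X=n$. By (S.3),
$$K\le Cn^q,\qquad\|g_0-G\|_2^2\le Cn^{q-1},\qquad\|G\|_\infty\le C,\qquad|\zeta|^2\le CK .$$
Proposition P2 verifies Condition C with $\epsilon_n^2=Cn^{q-1}\log n$.

For $d\ge3$, make the same construction in the first two coordinates. Take $\ell_1,\ell_2\in[1,2]$ and $\ell_j\in[n,2n]$ for $j\ge3$, which costs a factor $n^{-C}$ under Condition R. All the knots used lie in the plane $\{x_j=1/2,\ j\ge3\}$, where the kernel is the planar Matérn kernel. If $x'$ is the projection of $x$ onto this plane, then, since $\nu>1$,
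$$|F_B(x)-F_B(x')|\le\|F_B\|_{\mathbb H_\ell}\{2-2\mathcal M_\ell(x,x')\}^{1/2}\le C/n .$$
So Condition C holds with the same rate.

By Theorem 1, for every $q>1/4$ close to $1/4$, the posterior concentrates almost surely on
$$K\le Cn^q\log n,\qquad H_n^2\le Cn^{q-1}\log n,\qquad v\le2v_0. \tag{S.13}$$

*Lower bound.* We claim that every $g\in\mathcal V_{\mathcal T,\ell}$, for every $\mathcal T$ and $\ell$, satisfies
$$\int_{\mathcal D}\min\{(g-g_0)^2,1\}\,dx\ge\frac1{384K^3}. \tag{S.14}$$
By Fubini's theorem, it suffices to work in a slice where $x_3,\dots,x_d$ are fixed and avoid the cut positions. Put $\xi=(\ell_1^2,-\ell_2^2)/(\ell_1^2+\ell_2^2)$ and write $(x_1,x_2)=(u,u)+t\xi$. This change of variables preserves area, and $g_0=t$.

The vector $\xi$ is orthogonal to $(1,1)$ for the inner product $x_1x_1'/\ell_1^2+x_2x_2'/\ell_2^2$. Every kernel centered on $\{x_1=x_2\}$ is therefore even in $t$. If the interior of a leaf $B$ meets this hyperplane, so does the interior of each ancestor. Then $U(B)$ lies on the hyperplane, and $F_B+\delta_B$ is even in $t$.

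Let $I_B$ be the interval of those $u$ for which $(u,u)$ is interior to the slice of $B$, and let $a_B$ be its length. Then $\sum_Ba_B=1$, and the slice of $B$ contains $I_B\times I_B$. If $u$ is in the middle half of $I_B$ and $0<t<a_B/4$, both points $(u,u)\pm t\xi$ lie in the slice of $B$. There $g$ takes one value while $g_0$ takes the values $\pm t$, so the error at one of the two points is at least $t$.

The leaf $B$ thus contributes at least $(a_B/2)(a_B/4)^3/3=a_B^4/384$ to the integral. Convexity gives $\sum_Ba_B^4\ge K^{-3}$, which proves (S.14).

When $v\le2v_0$, formula (3) and (S.14) give $H_n^2\ge cK^{-3}$. On the set (S.13) we therefore have
$$c\,n^{-3q}(\log n)^{-3}\le H_n^2\le Cn^{q-1}\log n .$$
Taking $q$ close enough to $1/4$ proves the theorem. ∎
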